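\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gs}{\mathcal{G}}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\es}{\mathcal{E}}
\newcommand{\ns}{\mathcal{N}}
\newcommand{\ms}{\mathcal{M}}
\newcommand{\zs}{\mathcal{Z}}
\newcommand{\Acl}{\mathcal{A}}
\newcommand{\Bcl}{\mathcal{B}}
\newcommand{\Ccl}{\mathcal{C}}
\newcommand{\sml}{\mathcal{S}_{m,L}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Path}{Path}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Necessary and Sufficient Conditions for the Convergence\\ of Switched Optimization Algorithms}
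\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization algorithm that reaches its gradient oracle through a time-varying network is a switched Lur'e system. Miller, Scherer, Jakob, and Iannelli showed that it converges if it is robustly stable and solves a mode-dependent regulator equation, and they left necessary conditions open. This work gives necessary and sufficient conditions on every switching graph. In analysis, the regulator equation must hold modulo the unobservable subspace of each mode, which can be tested by linear algebra. Path-dependent regulator equations are exact when they may use the entire past, and no finite memory suffices in general. In synthesis, an internal model containing stable zero dynamics reduces design over a detectable network to robust stabilization without loss. Over stable channels, a design for one condition number $\kappa$ yields designs for all $\kappa$, with time constant $O(\sqrt\kappa\log 2\kappa)$ if the controller has a counter. The optimal order $\sqrt\kappa$ is attained without a counter on a class of channels that includes unknown bounded time-varying delays.
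\end{abstract}

\section{Introduction}

Iterates and gradients that travel over a network may be delayed, dropped, or mixed with earlier transmissions, in a manner that changes at every step. An algorithm that works over a perfect link can then become unstable or fail to settle at the minimizer. A designer needs to know which algorithms still converge, and which networks admit a convergent algorithm at all.

For smooth strongly convex objectives, these questions can be studied through robust control \cite{lessard,scherer}. Miller, Scherer, Jakob, and Iannelli \cite{miller} brought this approach to networks whose mode follows a directed graph. Their Theorem 4.1 derives convergence from robust stability and a regulator equation with one matrix unknown per mode, and their synthesis method assumes a similar equation for the network. They list necessary conditions as future work. They also observe that path-dependent Lyapunov functions characterize stability \cite{lee}, while no such characterization of regulation by path-dependent regulator equations was available. Their subsequent necessary and sufficient condition \cite[Theorem 4.2]{miller2} concerns time-invariant systems.

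Several tools used here come from regulation theory \cite{francis,stoorvogel}. Geometric conditions for the regulation of linear switching systems, some of them necessary under further assumptions, appear in \cite{zattoni,zattoni2,conte}. Families of subspaces indexed by a graph are used for disturbance decoupling in \cite{zhou} and for minimal realizations in \cite{philippe}. Internal models are known to need plant-dependent dynamics in hybrid \cite{carnevale} and time-varying \cite{zha} regulation. On the optimization side, acceleration under delay has been obtained by waiting \cite{arjevani}, by compensating the momentum accumulated during each delay \cite{fang}, and, for a fixed delay, by a constant-parameter method with enlarged extrapolation \cite{dream}.

This work replaces the sufficient conditions of \cite{miller} by exact ones. The difference matters for design. As soon as one mode has two successors, the network equation of \cite{miller} fails for almost every network with a square forward path, whereas our replacement holds on an open set (Remark \ref{rem:generic}).

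Our contributions are the following:
\begin{itemize}
\item Necessary and sufficient conditions for convergence, uniform convergence, and convergence at a prescribed rate, with no connectivity, observability, or stability hypothesis (Theorem \ref{thm:main}).
\item An exact path-dependent regulator equation (Theorem \ref{thm:path}), and a two-mode network that admits convergent algorithms although every finite-memory equation fails for every controller (Section \ref{sec:echo}).
\item An extended internal model that reproduces every robustly stable, uniformly convergent algorithm over a detectable network (Theorem \ref{thm:synth}).
\item A characterization of the stable channels that admit such an algorithm, together with controllers whose dependence on the condition number is optimal up to at most a logarithm (Theorem \ref{thm:channel}).
\end{itemize}

\section{Preliminaries}

This section fixes notation and collects facts about switched systems.

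\subsection{Notation}
The Euclidean norm and its induced matrix norm are $\norm{\cdot}$. The column space of a matrix $M$ is $\im M$, and $\dist(x,\ns)$ is the distance from $x$ to a subspace $\ns$. The letter $C$ without mode indices denotes a positive constant that may change between occurrences. It never depends on the time, the switching sequence, the initial state, or the member of the function class. In state equations we abbreviate $(x_k,x_{k+1},s_k,s_{k+1})$ by $(x,x^+,r,r')$.

\subsection{Switched Systems}
Let $\gs$ be a directed graph with $N_s$ vertices (modes) and edge set $\es$, and let $\Path(\gs)$ be its set of infinite paths $s=(s_0,s_1,\ldots)$. A switched system is a finite-dimensional linear system whose matrices at time $k$ are determined by $s_k$. Feedback interconnections are formed mode by mode and written with $\star$.

We take every vertex to have a predecessor and a successor. This can be arranged by repeatedly deleting the other vertices. A path visits deleted vertices only during its first $N_s$ steps, so none of the convergence notions below is affected. Every path then extends to a two-sided path. A \emph{history} is a left-infinite path $\bs=(\ldots,s_{-1},s_0)$, and $\bs r'$ is its extension by a successor $r'$ of $s_0$. The \emph{recurrent subgraph} $\gs^\circ$ consists of the vertices and edges that lie on cycles. Every path has a tail in $\Path(\gs^\circ)$.

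For $\rho\in(0,1]$, a system is \emph{$\rho$-stable} if there is a $\rho_1<\rho$ such that $\norm{x_k}\le C\rho_1^k\norm{x_0}$ under zero input. \emph{Stable} means $1$-stable. If the input of a $\rho$-stable system decays at a rate below $\rho$, then so does its state. For each two-sided path and bounded two-sided input $u$, a stable system has exactly one bounded trajectory. Its output is $\sum_{j\le k}a_{kj}u_j$, with a \emph{kernel} that satisfies $\norm{a_{kj}}\le C\lambda^{k-j}$ for some $\lambda<1$. The system has \emph{unit gain} if $\sum_{j\le k}a_{kj}=I$ for all $k$ and all two-sided paths.

\section{Switched Optimization Algorithms}

For $0<m\le L$, let $\sml$ be the class of $m$-strongly convex functions $f:\R^c\to\R$ with $L$-Lipschitz gradient, and put $\kappa=L/m$. The minimizer of $f$ is $z^*$. The subclass $\sml^0$ is defined by $f(0)=0$ and $z^*=0$. Every $f\in\mathcal S^0_{m,1}$ satisfies \cite[Section 2.1]{nesterov}
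\begin{equation}\label{eq:convex}
\begin{gathered}
m\norm{z}^2\le 2f(z),\qquad 2mf(z)\le\norm{\nabla f(z)}^2\le 2f(z),\\
\norm{\nabla f(z)-\nabla f(z')}^2\le\inp{\nabla f(z)-\nabla f(z')}{z-z'}.
\end{gathered}
\end{equation}

\subsection{Algorithm Model}
As in \cite{miller}, an algorithm is an interconnection
\begin{equation}\label{eq:alg}
x_{k+1}=\Acl_{s_k}x_k+\Bcl_{s_k}w_k,\qquad z_k=\Ccl_{s_k}x_k,\qquad w_k=\nabla f(z_k),
\end{equation}
with $x_0\in\R^n$, $f\in\sml$, and $s\in\Path(\gs)$. It is
\begin{enumerate}
\item \textbf{convergent} if $z_k\to z^*$ for all $x_0$, $f$, and $s$;
\item \textbf{uniformly convergent} if this limit is uniform over $f$, $s$, and $\norm{x_0}+\norm{z^*}\le1$;
\item \textbf{$\rho$-convergent} if $\norm{z_k-z^*}\le C\rho^k(\norm{x_0}+\norm{z^*})$.
\end{enumerate}
These notions concern the iterates only. We do not postulate that the state approaches one point per mode, since this would build the regulator equation into the definition.

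A trajectory with $f\in\sml^0$ is \emph{centered}, and its state is written $v_k$. Centered trajectories can be scaled: for $\alpha>0$, the sequence $\alpha v_k$ is centered with objective $\alpha^2f(\cdot/\alpha)$. The algorithm is \emph{robustly $\rho$-stable} if there is a $\rho_1<\rho$ such that all centered trajectories obey $\norm{v_k}\le C\rho_1^k\norm{v_0}$.

Theorem 4.1 of \cite{miller} states that \eqref{eq:alg} is convergent if all centered trajectories tend to zero and there are matrices $\Theta_r\in\R^{n\times c}$ with
\begin{equation}\label{eq:old}
\Ccl_r\Theta_r=I,\qquad \Acl_r\Theta_r=\Theta_{r'}\qquad\forall (r,r')\in\es .
\end{equation}

\subsection{Algorithms over Networks}
A network $P$ is a switched system with $n_P$ states,
\begin{equation}\label{eq:network}
\begin{pmatrix}(x^N)^+\\ z\\ y\end{pmatrix}=
\begin{pmatrix}A_r&B_{r,1}&B_{r,2}\\ C_{r,1}&D_{r,11}&D_{r,12}\\ C_{r,2}&D_{r,21}&D_{r,22}\end{pmatrix}
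\begin{pmatrix}x^N\\ w\\ u\end{pmatrix}.
\end{equation}
A controller $K$ is a switched system from $y$ to $u$ with state $\xi$. It is \emph{admissible} if $P\star K$ is well-posed and has no feedthrough from $w$ to $z$. Then $P\star K$ defines an algorithm \eqref{eq:alg} with $x=(x^N,\xi)$. An admissible $K$ is a \emph{$\rho$-design} if this algorithm is robustly $\rho$-stable and uniformly convergent. A \emph{design} is a $1$-design. Theorem \ref{thm:main} shows that a $\rho$-design converges at a rate below $\rho$.

\section{Optimization Algorithm Analysis}

We first characterize convergence by a finite system of linear conditions, and then relate these conditions to path-dependent regulator equations.

\subsection{Regulation Modulo Unobservable States}
Let $\hs$ be $\gs$ or $\gs^\circ$, and write $\Phi^s_j=\Acl_{s_{j-1}}\cdots\Acl_{s_0}$ with $\Phi^s_0=I$. The unobservable subspace at a vertex $r$ of $\hs$ is (compare \cite{philippe})
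\[
\ns_r(\hs)=\{x:\ \Ccl_{s_j}\Phi^s_jx=0\text{ for all }j\ge0\text{ and all }s\in\Path(\hs)\text{ with }s_0=r\}.
\]
Restricting to $j\le i$ gives subspaces $\ns^i_r$ with $\ns^0_r=\ker\Ccl_r$ and $\ns^{i+1}_r=\ker\Ccl_r\cap\bigcap_{r'}\Acl_r^{-1}(\ns^i_{r'})$, where $r'$ ranges over the successors of $r$ in $\hs$. The total dimension drops at each step until the recursion is stationary. Hence $\ns_r(\hs)=\ns^i_r$ for $i\ge nN_s$.

The \emph{regulator inclusion} on $\hs$ asks for matrices $\Theta_r$ with
\begin{equation}\label{eq:incl}
\Ccl_r\Theta_r=I,\qquad \im(\Acl_r\Theta_r-\Theta_{r'})\subseteq\ns_{r'}(\hs)\qquad\text{for all edges $(r,r')$ of $\hs$}.
\end{equation}
This is a linear system, so its solvability is decided in polynomially many arithmetic operations.

We also need the following instance of the compactness argument behind Fenichel's uniformity lemma \cite{fenichel}.

\begin{lem}\label{lem:uniform}
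Let subspaces $\ns_r\subseteq\ker\Ccl_r$ satisfy $\Acl_r\ns_r\subseteq\ns_{r'}$ for all $(r,r')\in\es$. If $\delta_k:=\dist(v_k,\ns_{s_k})$ tends to zero on every centered trajectory, then there is a $\rho<1$ such that $\delta_k\le C\rho^k\delta_0$ on all of them.
\end{lem}
\begin{proof}
Adding an element of $\ns_{s_0}$ to $v_0$ changes neither $z_k$ nor $\delta_k$. In particular, $\delta_{k+1}\le\beta\delta_k$ for a constant $\beta\ge1$.

Give $\sml^0$ the topology of locally uniform convergence of gradients, in which it is compact by the Arzel\`a--Ascoli theorem. Give $\Path(\gs)$ the product topology. The triples $(v_0,f,s)$ with $v_0\perp\ns_{s_0}$ and $\norm{v_0}=1$ form a compact set, which is covered by the open sets $\{\delta_t<1/2\}$, $t\ge1$. The sets with $t\le T$ therefore suffice for some $T$. By scaling and shifting time, every $k$ has a $t\in\{1,\ldots,T\}$ with $\delta_{k+t}\le\delta_k/2$. Thus $\delta_k\le\beta^T2^{-\lfloor k/T\rfloor}\delta_0$.
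\end{proof}

With $\ns_r=\{0\}$, the lemma shows that the stability hypothesis of \cite[Theorem 4.1]{miller} is the same as robust stability in our sense.

\begin{thm}\label{thm:main}
The following statements hold for every algorithm \eqref{eq:alg}.
\begin{enumerate}
\item[(a)] It is convergent if and only if \eqref{eq:incl} is solvable on $\gs^\circ$ and $\Ccl_{s_k}v_k\to0$ on every centered trajectory.
\item[(b)] It is uniformly convergent if and only if \eqref{eq:incl} is solvable on $\gs$ and $\dist(v_k,\ns_{s_k}(\gs))\to0$ on every centered trajectory. In this case it is $\rho$-convergent for some $\rho<1$.
\item[(c)] For $\rho\in(0,1)$, it is $\rho$-convergent if and only if \eqref{eq:incl} is solvable on $\gs$ and $\dist(v_k,\ns_{s_k}(\gs))\le C\rho^k\norm{v_0}$ on every centered trajectory.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Sufficiency.} Let $\Theta$ solve \eqref{eq:incl} on $\hs$, and let $s\in\Path(\hs)$. Put $\bar x_k=\Phi^s_k\Theta_{s_0}z^*$. Since $\Acl_r\ns_r(\hs)\subseteq\ns_{r'}(\hs)$, induction gives $\bar x_k-\Theta_{s_k}z^*\in\ns_{s_k}(\hs)$, and so $\Ccl_{s_k}\bar x_k=z^*$. Therefore $v_k=x_k-\bar x_k$ is a centered trajectory with objective $f(\cdot+z^*)-f(z^*)$, and
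\[
\norm{z_k-z^*}=\norm{\Ccl_{s_k}v_k}\le C\dist(v_k,\ns_{s_k}(\hs)).
\]
For (a), apply this to a tail of the path that lies in $\gs^\circ$. For (c), take $\hs=\gs$. Sufficiency in (b), including the exponential rate, follows from (c) and Lemma \ref{lem:uniform}.

\emph{A lower bound on future errors.} Put $\ell=(n+c)N_s$ and define seminorms on $\R^n\times\R^c$ by
\[
\phi_r(x,\zeta)=\max\{\norm{\Ccl_{s_j}\Phi^s_jx-\zeta}:\ j\le\ell,\ s\in\Path(\hs),\ s_0=r\}.
\]
Apply the stationarity argument above to the matrices $\operatorname{diag}(\Acl_r,I)$ and $(\Ccl_r,\,-I)$. It shows that $\phi_r(x,\zeta)=0$ implies $\Ccl_{s_j}\Phi^s_jx=\zeta$ for all $j$, and hence $\phi_{r'}(\Acl_rx,\zeta)=0$ along every edge of $\hs$. The subspaces
\[
\zs_r=\{\zeta:\ \phi_r(x,\zeta)=0\text{ for some }x\}
\]
thus satisfy $\zs_r\subseteq\zs_{r'}$ along these edges.

If $\zs_r=\R^c$ for every $r$, choose $\Theta_r$ with $\phi_r(\Theta_r\zeta,\zeta)=0$ for all $\zeta$. Both $(\Acl_r\Theta_r\zeta,\zeta)$ and $(\Theta_{r'}\zeta,\zeta)$ lie in the kernel of $\phi_{r'}$, and $\phi_{r'}(\cdot,0)$ has kernel $\ns_{r'}(\hs)$. So $\Theta$ solves \eqref{eq:incl}.

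Let $e_r(x,f)$ be the maximum of $\norm{z_j-z^*}$ over $j\le\ell$ and over the trajectories of \eqref{eq:alg} with objective $f$, $x_0=x$, $s_0=r$, and $s\in\Path(\hs)$. Variation of constants gives
\[
\Ccl_{s_j}\Phi^s_jx-z^*=(z_j-z^*)-\sum_{i<j}\Ccl_{s_j}\Acl_{s_{j-1}}\cdots\Acl_{s_{i+1}}\Bcl_{s_i}w_i .
\]
Since $\norm{w_i}\le L\norm{z_i-z^*}$, we get $\phi_r(x,z^*)\le Ce_r(x,f)$. In finite dimensions, a seminorm dominates a positive multiple of the distance to its kernel. Consequently
\begin{align}
\dist(z^*,\zs_r)&\le Ce_r(x,f)&&\forall x\in\R^n,\ f\in\sml,\label{eq:lower1}\\
\dist(x,\ns_r(\hs))&\le Ce_r(x,f)&&\forall x\in\R^n,\ f\in\sml^0.\label{eq:lower2}
\end{align}

\emph{Necessity in (a).} The condition on centered trajectories is a special case of convergence. Take $\hs=\gs^\circ$, and suppose that some $f$ has $z^*\notin\zs_r$. Paths of $\gs^\circ$ from $r$ stay in the strongly connected component of $r$, on which the subspaces $\zs$ coincide. By \eqref{eq:lower1}, there is a $\delta>0$ such that, from every state and every mode of this component, some continuation of at most $\ell$ steps produces an error of at least $\delta$. Follow such a continuation, take one more step inside the component, and repeat. The resulting path has $\limsup_k\norm{z_k-z^*}\ge\delta$, which contradicts convergence. Hence every $\zs_r$ is $\R^c$.

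\emph{Necessity in (b) and (c).} Take $\hs=\gs$, and let $\epsilon_k$ be the supremum of $\norm{z_k-z^*}$ over $f$, $s$, and $\norm{x_0}+\norm{z^*}\le1$. Every mode $r$ occurs at every time $k$ on some path, and that path may be continued arbitrarily after time $k$. By \eqref{eq:lower1}, every unit vector $z^*$ satisfies $\dist(z^*,\zs_r)\le C\max_{j\le\ell}\epsilon_{k+j}$. Letting $k\to\infty$ gives $\zs_r=\R^c$. In the same way, \eqref{eq:lower2} and scaling give
\[
\dist(v_k,\ns_{s_k}(\gs))\le C\norm{v_0}\max_{j\le\ell}\epsilon_{k+j},
\]
which yields the conditions on centered trajectories in (b) and (c).
\end{proof}

Setting $\ns_r(\gs)=\{0\}$ or $\gs^\circ=\gs$ gives two special cases.

\begin{cor}
If $\ns_r(\gs)=\{0\}$ for all $r$, then \eqref{eq:old} and robust stability are together necessary and sufficient for uniform convergence. If $\gs$ is strongly connected and the algorithm is robustly stable, then convergence, exponential convergence, and solvability of \eqref{eq:incl} are equivalent.
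\end{cor}

Unobservable states cannot simply be discarded in synthesis, because they may include states of the network. This happens in Section \ref{sec:echo}.

\subsection{Path-Dependent Regulator Equations}
The path-dependent form of \eqref{eq:old} asks for a matrix function on histories with
\begin{equation}\label{eq:path}
\Ccl_{s_0}\Theta(\bs)=I,\qquad \Acl_{s_0}\Theta(\bs)=\Theta(\bs r')\qquad\text{for all $\bs$ and all }(s_0,r')\in\es.
\end{equation}
A solution has \emph{memory $j$} if it depends only on $s_{-j},\ldots,s_0$. Memory zero is \eqref{eq:old}.

\begin{thm}\label{thm:path}
A robustly stable algorithm is uniformly convergent if and only if \eqref{eq:path} has a bounded solution. This solution is unique. If it has finite memory, then it has memory $nN_s$.
\end{thm}
\begin{proof}
Given a bounded solution, extend the path into the past. Then $x_k-\Theta(\ldots,s_{k-1},s_k)z^*$ is a centered trajectory with output $z_k-z^*$, which proves uniform convergence.

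Robust stability, applied to $f=\frac m2\norm{\cdot}^2$, shows that the matrices $\Acl_r+m\Bcl_r\Ccl_r$ define a stable system. The equation
\begin{equation}\label{eq:steady}
\Theta(\bs r')=(\Acl_{s_0}+m\Bcl_{s_0}\Ccl_{s_0})\Theta(\bs)-m\Bcl_{s_0}
\end{equation}
therefore has exactly one bounded solution. Uniqueness follows because \eqref{eq:path} implies \eqref{eq:steady}. Now run the algorithm along $\bs$ with $f=\frac m2\norm{\cdot-\zeta}^2$, starting from the zero state at time $-k$. Its state at time $0$ tends to $\Theta(\bs)\zeta$ as $k\to\infty$, where $\Theta$ is the bounded solution of \eqref{eq:steady}. Uniform convergence gives $\Ccl_{s_0}\Theta(\bs)=I$, and then \eqref{eq:steady} reduces to \eqref{eq:path}.

Let $\ms^j_r$ be spanned by the columns of all differences $\Theta(\bs)-\Theta(\bs')$, where $\bs$ and $\bs'$ end in $r$ and share their last $j+1$ entries. By \eqref{eq:path},
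\begin{equation}\label{eq:M}
\ms^{j+1}_{r'}=\sum_{r:\,(r,r')\in\es}\Acl_r\ms^j_r\ \subseteq\ \ms^j_{r'}\ \subseteq\ \ker\Ccl_{r'} .
\end{equation}
This decreasing recursion is stationary after at most $nN_s$ steps. The solution has memory $j$ exactly when all $\ms^j_r$ vanish.
\end{proof}

\begin{remark}
For $m=L$, Theorem \ref{thm:path} treats the linear regulation problem in \cite[Remark 1]{miller}. Together with Section \ref{sec:echo}, it answers the question raised there. Path dependence gives an exact condition, but, unlike for stability \cite{lee}, histories of finite length do not.
\end{remark}

\section{Algorithm Synthesis}

We turn to conditions on the network alone.

\begin{prob}
Given $P$, $\sml$, and $\rho\in(0,1]$, characterize when a $\rho$-design exists, and construct one.
\end{prob}

\subsection{Assumptions}
Synthesis in \cite{miller} assumes a solution of
\begin{equation}\label{eq:openold}
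A_r\Pi_r+B_{r,2}\Gamma_r=\Pi_{r'},\qquad C_{r,1}\Pi_r+D_{r,12}\Gamma_r=I\qquad\forall(r,r')\in\es.
\end{equation}
We replace it by the \emph{extended regulator equation}
\begin{equation}\label{eq:ext}
\begin{pmatrix}A_r&B_{r,2}\\ C_{r,1}&D_{r,12}\end{pmatrix}
\begin{pmatrix}\Pi_r&X_r\\ \Gamma_r&U_r\end{pmatrix}=
\begin{pmatrix}\Pi_{r'}+X_{r'}Y_{rr'}&X_{r'}Z_r\\ I&0\end{pmatrix}\qquad\forall(r,r')\in\es,
\end{equation}
in which the square matrices $Z_r$ may have any common size. A solution is \emph{$\rho$-stable} if $\eta^+=Z_r\eta$ is $\rho$-stable. The second block column describes motions of the network with $z=0$. Size zero recovers \eqref{eq:openold}.

The next assumption says that a constant query point can be inferred from the signals available to the controller. It is needed only in Theorem \ref{thm:synth}(c), and part (b) shows that it cannot be dropped there.

\begin{assum}[Detectability]\label{as:det}
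There is a $\rho$-stable switched system $O$ with input $(u,y)$ and the following property. For every bounded two-sided trajectory of $P$ with $w\equiv0$ and constant output $z\equiv\zeta$, the bounded trajectory of $O$ has output $\zeta$.
\end{assum}

The assumption holds if $A_r+L_rC_{r,2}$ is $\rho$-stable for some gains $L_r$, since $O$ can then be a Luenberger observer for $z$. In particular, it holds for every $\rho$-stable network.

\subsection{Regulation}
A solution of \eqref{eq:ext} defines an internal model, which adds a state $\eta$ to the models of \cite{stoorvogel,miller}:
\begin{equation}\label{eq:Q}
Q:\qquad
\begin{aligned}
\omega^+&=\omega+\tilde u_1,& u&=\Gamma_r\omega+U_r\eta+\tilde u_2,\\
\eta^+&=Z_r\eta+Y_{rr'}\omega^+,\quad& \tilde y&=y-C_{r,2}(\Pi_r\omega+X_r\eta)-D_{r,22}(\Gamma_r\omega+U_r\eta).
\end{aligned}
\end{equation}
This model does not need to know the next mode $r'$. It keeps one register $\eta^{(j)}$ per vertex $j$. In mode $r$ it reads $\eta=\eta^{(r)}$, writes $Z_r\eta+Y_{rj}\omega^+$ to the register of each successor $j$, and clears the other registers. Thus $Q$ is an ordinary switched system on $\gs$.

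Put $\hat x=x^N-\Pi_r\omega-X_r\eta$. Equation \eqref{eq:ext} gives
\[
\Pi_{r'}\omega^++X_{r'}\eta^+=(A_r\Pi_r+B_{r,2}\Gamma_r)\omega^++(A_rX_r+B_{r,2}U_r)\eta .
\]
The state $\eta$ therefore drops out of the remaining equations of $P\star Q$, which read
\begin{equation}\label{eq:aux}
\hat P:\qquad
\begin{aligned}
\hat x^+&=A_r\hat x+B_{r,1}w+B_{r,2}\tilde u_2-(A_r\Pi_r+B_{r,2}\Gamma_r)\tilde u_1,\\
\omega^+&=\omega+\tilde u_1,\\
z&=C_{r,1}\hat x+\omega+D_{r,11}w+D_{r,12}\tilde u_2,\\
\tilde y&=C_{r,2}\hat x+D_{r,21}w+D_{r,22}\tilde u_2.
\end{aligned}
\end{equation}
This network has $n_P+c$ states, the same number as the augmented plant in \cite{miller}. A subcontroller $R:\tilde y\mapsto(\tilde u_1,\tilde u_2)$ is a \emph{$\rho$-stabilizer} if it is admissible for $\hat P$ and $\hat P\star R$ is robustly $\rho$-stable.

\begin{thm}\label{thm:synth}
Let $\rho\in(0,1]$.
\begin{enumerate}
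\item[(a)] If $P$ has a $\rho$-design, then \eqref{eq:ext} has a $\rho$-stable solution.
\item[(b)] If a $\rho$-stable solution of \eqref{eq:ext} has a $\rho$-stabilizer $R$, then $Q\star R$ is a $\rho$-design and Assumption \ref{as:det} holds.
\item[(c)] Under Assumption \ref{as:det}, for every $\rho$-design $K$ there are a $\rho$-stable solution and a $\rho$-stabilizer $R$ such that $P\star Q\star R$ and $P\star K$ have the same zero-state map $w\mapsto z$ along every path.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $\Theta(\bs)$ be the solution from Theorem \ref{thm:path} for $P\star K$. For each $r$, pick a history $\bs_r$ ending in $r$, and let $J_r$ be the orthogonal projector onto $\ms^0_r$. Define
\[
\Theta_r=\Theta(\bs_r),\qquad Y_{rr'}=\Acl_r\Theta_r-\Theta_{r'}=\Theta(\bs_rr')-\Theta(\bs_{r'}),\qquad Z_r=\Acl_rJ_r .
\]
Then $J_{r'}Y_{rr'}=Y_{rr'}$, and \eqref{eq:M} gives $J_{r'}Z_r=Z_r$ and $\Ccl_rJ_r=0$. For $k\ge1$ we have $Z_{s_{k-1}}\cdots Z_{s_0}\eta=\Phi^s_kJ_{s_0}\eta$. The right side is a centered trajectory with zero output, so $Z$ is $\rho$-stable.

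When $w=0$, the closed-loop state determines $x^N=\mathcal Px$ and $u=\mathcal U_rx$, where $\mathcal P=(I\ \ 0)$ and
\[
A_r\mathcal P+B_{r,2}\mathcal U_r=\mathcal P\Acl_r,\qquad C_{r,1}\mathcal P+D_{r,12}\mathcal U_r=\Ccl_r .
\]
Multiplying on the right by $(\Theta_r\ \ J_r)$ yields \eqref{eq:ext} with $(\Pi_r\ \ X_r)=\mathcal P(\Theta_r\ \ J_r)$ and $(\Gamma_r\ \ U_r)=\mathcal U_r(\Theta_r\ \ J_r)$.

(b) After the change of coordinates, $P\star Q\star R$ consists of $\hat P\star R$ driving the $\rho$-stable registers. It is therefore robustly $\rho$-stable. For $w=0$, the state with $\hat x=0$, $\omega=\zeta$, and $R$ at rest is an equilibrium of every mode of $\hat P\star R$, with $z=\zeta$. Thus $\hat P\star R$ satisfies \eqref{eq:old}, and Theorem \ref{thm:main} gives uniform convergence.

To construct $O$, close $\hat P$ with $w=mz$ and $(\tilde u_1,\tilde u_2)=(0,u)+R(\tilde y-y)$. This is a $\rho$-stable system with input $(u,y)$. For a trajectory of $P$ as in Assumption \ref{as:det}, its bounded trajectory has $\hat x=x^N$, $\omega=-\zeta$, and $R$ at rest. Take $-\omega$ as the output.

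(c) Append $O$ to $K$, together with a register that stores the last output of $O$. These states do not affect $u$, so the enlarged $K$ is a $\rho$-design with the same closed-loop map. Apply the construction of (a) to it. Let $\Lambda x$ denote the new register, which is a component of the controller state. The sequence $\Theta(\ldots,s_k)\zeta$ is a bounded closed-loop trajectory with $w\equiv0$ and $z\equiv\zeta$. Assumption \ref{as:det} gives $\Lambda\Theta(\bs)=I$ for every history, so $\Lambda\Theta_r=I$ and $\Lambda\ms^0_r=\{0\}$.

Let $R$ be a copy of $K$ with state $\hat\xi$, input $\tilde y$, and output $\tilde u_2$, and write $\hat v=(\hat x,\hat\xi)$. Give $R$ the second output $\tilde u_1=\Lambda\hat v$, which depends only on $\hat\xi$. Add the term $-(0\ \ I)\Acl_r\Theta_r\tilde u_1$ to its state update. The feedthrough terms are those of $K$, so $R$ is admissible, and $\hat P\star R$ reads
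\[
\hat v^+=\Acl_r\hat v+\Bcl_rw-\Acl_r\Theta_r\tilde u_1,\qquad \omega^+=\omega+\tilde u_1,\qquad z=\Ccl_r\hat v+\omega .
\]
Generate $\eta$ by \eqref{eq:Q} from $\eta_0=0$, so that $\eta_k\in\ms^0_{s_k}$, and put $x=\hat v+\Theta_r\omega+\eta$. Substitution gives
\[
x^+=\Acl_rx+\Bcl_rw,\qquad z=\Ccl_rx,\qquad \omega^+=\Lambda x .
\]
The first two equations show that the zero-state maps agree. They also show that $x$ decays at a rate below $\rho$ when $w=\nabla f(z)$ with $f\in\sml^0$. The same then holds for $\omega$, for $\eta$, and finally for $\hat v$. Hence $R$ is a $\rho$-stabilizer.
\end{proof}

\begin{remark}\label{rem:generic}
Suppose that $n_P\ge1$ and every $D_{r,12}$ is invertible. Then \eqref{eq:ext} is solved by $\Pi_r=0$, $X_r=I$, $\Gamma_r=D_{r,12}^{-1}$, $U_r=-D_{r,12}^{-1}C_{r,1}$, and
\[
Y_{rr'}=Y_r:=B_{r,2}D_{r,12}^{-1},\qquad Z_r=A_r-Y_rC_{r,1}.
\]
This solution is stable on a nonempty open set of networks, for example when all $\norm{Z_r}<1$. In contrast, \eqref{eq:openold} reduces to $Y_r=\Pi_{r'}-Z_r\Pi_r$. If some mode has two successors, their matrices $\Pi$ must coincide. For fixed $(Z_r)$, a dimension count then confines $(Y_r)$ to a proper subspace. By Fubini's theorem, \eqref{eq:openold} is solvable only on a set of networks of measure zero.
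\end{remark}

\subsection{Controller Synthesis over Stable Channels}
We now solve the robust stabilization problem as well, for networks that consist of a stable forward channel $z=Fu$ and a stable return channel $y=Hw$. \emph{Equalizers} are stable switched systems $E_1,E_2$ such that $FE_1$ and $E_2H$ have unit gain.

Given equalizers, we use controllers of the form $u=E_1\chi$, $g=E_2y/L$, with a strictly causal core from $g$ to $\chi$. Dividing $f$ and the states of $H$ and $E_2$ by $L$, we may take $L=1$. Put $\sigma=\sqrt m=\kappa^{-1/2}$.

Consider a centered trajectory with initial state $v_0$. Extend its path into the past, and set all signals to zero for $k<0$. With the kernels $a$ of $FE_1$ and $b$ of $E_2H$,
\begin{equation}\label{eq:kernel}
z_k=\sum_{j\le k}a_{kj}\chi_j+t_k,\qquad g_k=\sum_{j\le k}b_{kj}w_j+t'_k,\qquad \norm{t_k}+\norm{t'_k}\le C\lambda^k\norm{v_0},
\end{equation}
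where $t_k,t'_k$ are the zero-input responses. Here $\lambda\in(0,1)$ is chosen so that both cascades are $\lambda$-stable. Fix $\mu\in(\sqrt\lambda,1)$, and write
\[
p_k=\nabla f(\chi_k),\qquad \varepsilon_k=g_k-p_k,\qquad d_k=\chi_{k+1}-\chi_k,\qquad h_k=\inp{p_{k+1}-p_k}{d_k}\ge\norm{p_{k+1}-p_k}^2 .
\]
In this subsection, the constants $C$ depend only on the channels, the equalizers, $\lambda$, and $\mu$. They do not depend on $m$ or on the stepsize $\gamma$.

The accelerated core discretizes an inertial system with Hessian damping \cite{alvarez,shi}:
\begin{equation}\label{eq:core}
\chi_{k+1}=\chi_k+\gamma(\nu_k-g_k),\qquad \nu_{k+1}=\nu_k-\gamma(\sigma\nu_k+g_k).
\end{equation}
For small $\gamma$ it is a momentum method with a long extrapolation, a device used against fixed delays in \cite{dream}. Define
\[
V_k=2f(\chi_k)+\tfrac12\norm{\nu_k+\sigma\chi_k}^2+\tfrac12\norm{\nu_k-p_k}^2,\qquad S_k=\norm{g_k}^2+\sigma\norm{\nu_k}^2 .
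\]
By \eqref{eq:convex},
\begin{equation}\label{eq:Vbounds}
\sigma\norm{\chi_k}\le\sqrt{V_k},\qquad \norm{\nu_k}\le3\sqrt{V_k},\qquad \tfrac16\sigma V_k\le\sigma f(\chi_k)+\tfrac13S_k .
\end{equation}

\begin{lem}\label{lem:energy}
For $0<\gamma\le1/12$ and any input sequence $g$, the recursion \eqref{eq:core} satisfies
\[
V_{k+1}-V_k\le-\frac\gamma2S_k-\frac{h_k}{2\gamma}-\gamma\sigma(1+\sigma)\inp{\chi_k}{g_k}-2\inp{\varepsilon_k}{d_k}+\frac12\norm{\varepsilon_k}^2 .
\]
\end{lem}
\begin{proof}
Omit the index $k$ and write $\Delta$ for the forward difference. We have $\Delta(\nu+\sigma\chi)=-\gamma(1+\sigma)g$ and $\nu-p=d/\gamma+\varepsilon$. The vector $q=\Delta\nu-\Delta p$ satisfies $\norm q^2\le4\gamma^2S+2h$. Using convexity in the first line,
\begin{align*}
2\Delta f(\chi)&\le2\inp{p_{k+1}}{d}=2\inp gd-2\inp\varepsilon d+2h,\\
\tfrac12\Delta\norm{\nu+\sigma\chi}^2&\le-\gamma(1+\sigma)\inp{\nu+\sigma\chi}{g}+2\gamma^2S,\\
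\tfrac12\Delta\norm{\nu-p}^2&=\inp{d/\gamma+\varepsilon}{q}+\tfrac12\norm q^2\le-\inp{d}{\sigma\nu+g}-h/\gamma+\tfrac12\norm\varepsilon^2+4\gamma^2S+2h.
\end{align*}
Since $d=\gamma(\nu-g)$, we have $2\inp gd-\gamma(1+\sigma)\inp\nu g-\inp d{\sigma\nu+g}=-\gamma S$. Add the three lines, and use $6\gamma^2\le\gamma/2$ and $4\le1/(2\gamma)$.
\end{proof}

The velocity is damped only at order $\sigma$, so a Lipschitz bound on $\varepsilon_k$ in terms of the velocity is too weak for acceleration. We bound the channel errors by $h_k$ and by second differences instead. Define
\begin{equation}\label{eq:W}
W_k^2=\mu^{2k}\norm{v_0}^2+\sum_{j\le k}\mu^{2(k-j)}\big(h_j+\norm{d_j-d_{j-1}}^2\big)=\mu^2W_{k-1}^2+h_k+\norm{d_k-d_{k-1}}^2 .
\end{equation}

\begin{lem}\label{lem:errors}
Suppose that the $a_{kj}$ are scalars and the $b_{kj}$ are nonnegative scalars. Suppose also that the mean delay $\tau_k=\sum_{j\le k}(k-j)a_{kj}$ always lies in $[1,M-1]$ for a fixed integer $M$. Then, for any core,
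\[
\norm{\varepsilon_k}^2+|\inp{\varepsilon_k}{d_k}|\le CW_k^2,\qquad \inp{\chi_k}{g_k}\ge f(\chi_k)-CW_k^2 .
\]
\end{lem}
\begin{proof}
Throughout, $j\le k$ and $l=k-j$. From $W_j\le\mu^{-l}W_k$ and telescoping,
\begin{equation}\label{eq:line}
\norm{d_k-d_j}\le l\mu^{-l}W_k,\qquad \norm{\chi_k-\chi_j-ld_k}\le l^2\mu^{-l}W_k .
\end{equation}
Call a sequence $e$ \emph{controlled} if $\norm{e_k}\le CW_k$ and $|\inp{e_k}{d_k}|\le CW_k^2$. By \eqref{eq:line}, it then satisfies
\begin{equation}\label{eq:shift}
\norm{e_j}\le C\mu^{-l}W_k,\qquad |\inp{e_j}{d_k}|\le C(l+1)\mu^{-2l}W_k^2 .
\end{equation}
Since $\lambda<\mu^2$, a scalar kernel bounded by $C\lambda^l$ maps controlled sequences to controlled sequences.

The sequence $p_{k+1}-p_k$ is controlled because $h_k\le W_k^2$. Hence so are $p_k-p_{k-M}$ and
\[
\sum_{j\le k}b_{kj}p_j-p_k=-\sum_{i<k}\Big(\sum_{j\le i}b_{kj}\Big)(p_{i+1}-p_i).
\]
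For $k\ge0$ we have $\norm{t_k}+\norm{t'_k}\le C(\lambda/\mu)^kW_k$. Taking $j=-2$ in \eqref{eq:line} gives $\norm{d_k}+\norm{\chi_k}\le C(k+2)^2\mu^{-k}W_k$. So $t'$ is controlled, and $|\inp{t'_k}{\chi_k}|\le CW_k^2$.

Next we show that $w-p$ is controlled. By \eqref{eq:kernel}, unit gain, and \eqref{eq:line}, the query point lies almost on the segment from $\chi_{k-M}$ to $\chi_k$:
\begin{equation}\label{eq:segment}
\norm{\chi_k-z_k-\tau_kd_k}\le CW_k,\qquad \norm{z_k-\chi_{k-M}-(M-\tau_k)d_k}\le CW_k .
\end{equation}
Put $\alpha_k=\inp{p_k-w_k}{d_k}$ and $\beta_k=\inp{w_k-p_{k-M}}{d_k}$. Apply the last inequality of \eqref{eq:convex} to the pairs $(\chi_k,z_k)$ and $(z_k,\chi_{k-M})$. With \eqref{eq:segment} and Young's inequality, this gives
\[
\tfrac12\norm{p_k-w_k}^2\le\tau_k\alpha_k+CW_k^2,\qquad 0\le(M-\tau_k)\beta_k+CW_k^2 .
\]
Thus $\alpha_k,\beta_k\ge-CW_k^2$, while $\alpha_k+\beta_k=\inp{p_k-p_{k-M}}{d_k}\le CW_k^2$. It follows that $|\alpha_k|\le CW_k^2$, and then that $\norm{p_k-w_k}\le CW_k$. The first claim now follows from
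\[
\varepsilon_k=\sum_{j\le k}b_{kj}(w_j-p_j)+\Big(\sum_{j\le k}b_{kj}p_j-p_k\Big)+t'_k .
\]

For the second claim, convexity and $f(0)=0$ give $\inp{w_j}{z_j}\ge f(z_j)\ge f(\chi_k)-\inp{p_k}{\chi_k-z_j}$. Therefore
\begin{equation}\label{eq:star}
\inp{\chi_k}{w_j}\ge f(\chi_k)-\inp{p_k-w_j}{\chi_k-z_j}.
\end{equation}
Here $p_k-w_j=(p_j-w_j)+\sum_{i=j}^{k-1}(p_{i+1}-p_i)$ is a sum of $l+1$ terms that obey the bounds in \eqref{eq:shift}. By \eqref{eq:line} and \eqref{eq:segment}, $\norm{\chi_k-z_j-(l+\tau_j)d_k}\le C(l+1)^2\mu^{-l}W_k$. The last inner product in \eqref{eq:star} is thus at most $C(l+1)^3\mu^{-2l}W_k^2$. Multiply \eqref{eq:star} by $b_{kj}\ge0$, sum over $j$, and add $\inp{\chi_k}{t'_k}$.
\end{proof}

A controller \emph{with a counter} may depend on the time modulo an integer $T$. It is a switched system on the product of $\gs$ with a directed cycle of length $T$.

\begin{thm}\label{thm:channel}
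For stable channels $F$ and $H$, the following are equivalent: (i) a design exists for one pair $0<m\le L$; (ii) equalizers exist; (iii) a design exists for every pair $0<m\le L$. In this case there is a $\theta>0$, independent of $(m,L)$, such that $\rho$-designs exist with
\begin{enumerate}
\item[(a)] $\rho=1-\theta/\kappa$, without a counter;
\item[(b)] $\rho=1-\theta/(\sqrt\kappa\log2\kappa)$, with a counter;
\item[(c)] $\rho=1-\theta/\sqrt\kappa$, without a counter, provided that the kernel of $FE_1$ consists of multiples of $I$ and the kernel of $E_2H$ of nonnegative multiples of $I$.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (iii) implies (i). Given a design $K$ as in (i), consider the linear loop
\[
z=Fu,\qquad u=K\big(H(mz+\iota_1)+\iota_2\big).
\]
It is well-posed by admissibility and stable by robust stability. Let $G_0$, $G_1$, $G_2$ be its systems $\iota_1\mapsto z$, $\iota_1\mapsto u$, $\iota_2\mapsto z$. Then $G_0=FG_1=G_2H$ as zero-state maps, so these three systems have the same kernel. For $\iota_1\equiv-m\zeta$ and $\iota_2\equiv0$, the bounded trajectory is $\Theta(\bs)\zeta$ by \eqref{eq:steady}, and its output is $z\equiv\zeta$. Hence $E_i=-mG_i$ are equalizers, which proves (ii).

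It remains to derive (a)--(c) from (ii). Each core below can rest at $\chi\equiv\zeta$ when $g\equiv0$, with $\nu\equiv0$ if present. Unit gain then gives a bounded solution of \eqref{eq:path}, so by Theorem \ref{thm:path} only robust stability has to be shown. In (a) and (c) we take $\theta<1-\mu$. The decay of the core then carries over to the channels and equalizers.

(a) This is low-gain integral control \cite{davison}. Take $\chi_{k+1}=\chi_k-\gamma g_k$ with $\gamma\le1/3$, and put
\[
\tilde W_k^2=\mu^{2k}\norm{v_0}^2+\sum_{j\le k}\mu^{2(k-j)}\norm{d_j}^2 .
\]
Then $\norm{\chi_k-\chi_j}\le(k-j)\mu^{j-k}\tilde W_k$. Equation \eqref{eq:kernel} and unit gain give first $\norm{z_k-\chi_k}\le C\tilde W_k$ and then $\norm{\varepsilon_k}\le C\tilde W_k$. By smoothness and \eqref{eq:convex},
\[
f(\chi_{k+1})-f(\chi_k)\le-\frac\gamma2\norm{p_k}^2-\frac{1-\gamma}{2\gamma}\norm{d_k}^2+\frac\gamma2\norm{\varepsilon_k}^2\le-\gamma mf(\chi_k)-\norm{d_k}^2+C\gamma\tilde W_k^2 .
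\]
So $f(\chi_k)+\mu^2\tilde W_{k-1}^2$ decreases in one step by at least $\gamma mf(\chi_k)+(1-\mu^2-C\gamma)\tilde W_k^2$. It contracts by the factor $1-\gamma m$ once $(C+1)\gamma\le1-\mu^2$.

(b) We use waiting, as in \cite{arjevani}. Hold $(\chi,\nu)$ for $T$ steps, and apply \eqref{eq:core} with $\gamma=1/12$ at the last step of each block. Index the core variables by the block $i$, and let $\psi_i$ be the joint state of $E_1,F,H,E_2$ at the start of that block. At step $k$ of the block, unit gain gives
\[
\norm{z-\chi_i}\le C\lambda^k(\norm{\chi_i}+\norm{\psi_i}),\qquad \norm{g-p_i}\le C(k+1)\lambda^k(\norm{\chi_i}+\norm{\psi_i}).
\]
For an exact gradient, Lemma \ref{lem:energy}, the inequality $\inp\chi p\ge f(\chi)$, and \eqref{eq:Vbounds} show that $V$ contracts by $1-\gamma\sigma/6$. So $\sqrt V$ contracts by $1-\alpha$, where $\alpha=\gamma\sigma/12$. By \eqref{eq:convex}, $\sqrt{2f}$ is $1$-Lipschitz, and thus $\sqrt V$ is Lipschitz in $(\chi,\nu)$ with an absolute constant. Together with the stability of the cascades, this gives a constant $C_0\ge1$, independent of $T$ and $m$, such that
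\[
\sqrt{V_{i+1}}\le(1-\alpha)\sqrt{V_i}+C_0\mu^T(\norm{\chi_i}+\norm{\psi_i}),\qquad \norm{\psi_{i+1}}\le C_0\mu^T\norm{\psi_i}+C_0\norm{\chi_i}.
\]
Put $\beta=\alpha\sigma/(4C_0)$, and take the least $T$ with $C_0\mu^T\le\beta/4$. Then $T\le C\log2\kappa$. Since $\norm{\chi_i}\le\sqrt{V_i}/\sigma$,
\[
\sqrt{V_{i+1}}+\beta\norm{\psi_{i+1}}\le\Big(1-\alpha+\frac\alpha{16}+\frac\alpha4\Big)\sqrt{V_i}+\frac\beta2\norm{\psi_i}\le\Big(1-\frac\alpha2\Big)\big(\sqrt{V_i}+\beta\norm{\psi_i}\big).
\]
Growth within a block, including an incomplete first block, is bounded. The rate per step is therefore at most $1-\alpha/(2T)$.

(c) The mean delays of $FE_1$ satisfy $|\tau_k|\le M_0-1$ for some integer $M_0$. Insert a delay of $M_0$ steps in front of $E_1$. This preserves unit gain and adds $M_0$ to $\tau_k$, so Lemma \ref{lem:errors} applies with $M=2M_0$. Run \eqref{eq:core} at every step. Lemma \ref{lem:errors} gives $\norm{g_k-g_{k-1}}\le\norm{\varepsilon_k}+\norm{\varepsilon_{k-1}}+\sqrt{h_{k-1}}\le CW_k$. For $k\ge1$,
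\[
d_k-d_{k-1}=-\frac{\gamma^2}{1-\gamma\sigma}(\sigma\nu_k+g_{k-1})-\gamma(g_k-g_{k-1}),
\]
and so $\norm{d_k-d_{k-1}}^2\le C\gamma^2W_k^2+C\gamma^4S_k$. By \eqref{eq:W},
\[
h_k\ge W_k^2-\mu^2W_{k-1}^2-C\gamma^2W_k^2-C\gamma^4S_k .
\]
Insert this bound and Lemma \ref{lem:errors} into Lemma \ref{lem:energy}. The quantity $\tilde V_k=V_k+\frac{\mu^2}{2\gamma}W_{k-1}^2$ then satisfies
\[
\tilde V_{k+1}-\tilde V_k\le-\Big(\frac\gamma2-C\gamma^3\Big)S_k-\gamma\sigma f(\chi_k)-\Big(\frac{1-\mu^2}{2\gamma}-C\Big)W_k^2 .
\]
Fix $\gamma\le1/12$, independently of $m$, so small that the first bracket is at least $\gamma/3$ and the second is at least $1$. By \eqref{eq:Vbounds} and $W_k\ge\mu W_{k-1}$, we obtain $\tilde V_{k+1}\le(1-\gamma\sigma/6)\tilde V_k$ for $k\ge1$. Since $\tilde V_1$ is bounded by a multiple of $\norm{v_0}^2$, the core decays at the rate $1-\gamma\sigma/12$.
\end{proof}

\begin{remark}
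The order $\sqrt\kappa$ cannot be improved, by the classical Chebyshev argument. Run any algorithm \eqref{eq:alg} from $x_0=0$ along a fixed path, with $f=\frac h2\norm{\cdot-\zeta}^2$ and $\norm\zeta=1$. Then $1-\inp\zeta{z_k}$ is a polynomial in $h$ of degree at most $k$, with value $1$ at $h=0$. Its maximum modulus on $[m,L]$ is at least $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^k$. So $\rho$-convergence requires $\rho\ge1-2/\sqrt\kappa$, with or without a counter.
\end{remark}

\section{Examples}

The first example separates the new conditions from those of \cite{miller}. The second treats time-varying delays.

\subsection{Channel with a Switching Echo}\label{sec:echo}
Let two modes switch arbitrarily, fix $0<\epsilon<1$, and consider
\[
(x^N)^+=u,\qquad z=u+a_rx^N,\qquad y=w,\qquad a_1=\epsilon,\quad a_2=-\epsilon .
\]
Let $\chi$ be the query point of the triple momentum method driven by $y$. For $\kappa>1$, this method converges on $\sml$ at the rate $1-1/\sqrt\kappa$ \cite{vanscoy}. Apply $u=\chi-a_r\eta$ with $\eta^+=u$. Then $\eta_k=x^N_k$ and $z_k=\chi_k$ for $k\ge1$. This controller is a $\rho$-design whenever $\max\{\epsilon,1-1/\sqrt\kappa\}<\rho\le1$.

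Now take any admissible controller and any solution of \eqref{eq:path}. Since $z=\zeta$ forces $u=\zeta-a_rx^N$, the network block $\Pi(\bs)$ of the solution satisfies
\[
\Pi(\bs r')=I-a_{s_0}\Pi(\bs).
\]
On the constant history $(\ldots,r,r)$ it equals $(1+a_r)^{-1}I$. Append $j+1$ copies of mode $1$ to each of the two constant histories. The resulting values of $\Pi$ differ by
\[
(-\epsilon)^j\Big(\frac1{1+\epsilon}-\frac1{1-\epsilon}\Big)I\ne0 .
\]
No solution has memory $j$, for any $j$. An arbitrarily weak echo thus prevents \cite[Theorem 4.1]{miller} from certifying any controller, even after lifting the graph to histories of any finite length.

\subsection{Unknown Time-Varying Delays}
Let $z_k=u_{k-\delta_k}$ and $y_k=w_{k-\delta'_k}$, with delays in $\{0,\ldots,H_{\max}\}$ that follow any graph. This includes the bounded-rate, packet-drop, and unrestricted models of \cite{miller}. Both channels are stable and have unit gain, with kernel entries in $\{0,I\}$. Theorem \ref{thm:channel}(c) applies with $E_1=E_2=I$.

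The resulting controller consists of \eqref{eq:core} and a fixed delay line. It is time-invariant and does not measure the delays. It converges at the rate $1-\theta/\sqrt\kappa$ for every $\kappa\ge1$, where $\theta$ depends only on $H_{\max}$. We have not optimized this dependence. For a fixed delay, the sharp order is obtained in \cite{dream}.

\section{Conclusion}

Convergence of a switched optimization algorithm is equivalent to a regulator inclusion together with attractivity of the centered problem (Theorem \ref{thm:main}). The steady state may depend on the entire switching history, yet a finite-dimensional internal model generates it. Over detectable networks, synthesis with this model loses no closed-loop behavior. Over stable channels, the existence of a design does not depend on the condition number.

Three questions remain. For general networks, the robust stability condition still has to be certified, and the Zames--Falb inequalities of \cite{miller} are only a sufficient test. The solution of \eqref{eq:ext} in Theorem \ref{thm:synth}(c) may depend on the controller being reproduced, and we give no convex joint search over solutions, subcontrollers, and filters. Finally, we do not know whether the logarithm in Theorem \ref{thm:channel}(b) can be removed for all stable channels.

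\begin{thebibliography}{99}
\bibitem{alvarez} F.~Alvarez, H.~Attouch, J.~Bolte, and P.~Redont, \emph{A second-order gradient-like dissipative dynamical system with Hessian-driven damping}, J. Math. Pures Appl., 81 (2002).
\bibitem{arjevani} Y.~Arjevani, O.~Shamir, and N.~Srebro, \emph{A tight convergence analysis for stochastic gradient descent with delayed updates}, arXiv:1806.10188, 2018.
\bibitem{carnevale} D.~Carnevale, S.~Galeani, L.~Menini, and M.~Sassano, \emph{Hybrid output regulation for linear systems with periodic jumps: Solvability conditions, structural implications and semi-classical solutions}, IEEE Trans. Automat. Control, 61 (2016).
\bibitem{conte} G.~Conte, A.~M. Perdon, E.~Zattoni, and D.~Animobono, \emph{Output regulation of discrete-time systems with time-varying delays}, in Proc. Mediterranean Conf. Control Autom., 2021, pp.~1293--1298.
\bibitem{davison} E.~J. Davison, \emph{Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem}, IEEE Trans. Automat. Control, 21 (1976).
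\bibitem{fang} C.~Fang, Y.~Huang, and Z.~Lin, \emph{Accelerating asynchronous algorithms for convex optimization by momentum compensation}, arXiv preprint, 2018.
\bibitem{fenichel} N.~Fenichel, \emph{Persistence and smoothness of invariant manifolds for flows}, Indiana Univ. Math. J., 21 (1971).
\bibitem{francis} B.~A. Francis and W.~M. Wonham, \emph{The internal model principle of control theory}, Automatica, 12 (1976), pp.~457--465.
\bibitem{dream} M.~G\"urb\"uzbalaban, M.~H. Rafi, N.~S. Aybat, and W.~U. Bajwa, \emph{DREAM: Delay-resistant acceleration with momentum}, arXiv:2610.37444, 2026.
\bibitem{lee} J.-W. Lee and G.~E. Dullerud, \emph{Uniform stabilization of discrete-time switched and Markovian jump linear systems}, Automatica, 42 (2006), pp.~205--218.
\bibitem{lessard} L.~Lessard, B.~Recht, and A.~Packard, \emph{Analysis and design of optimization algorithms via integral quadratic constraints}, SIAM J. Optim., 26 (2016), pp.~57--95.
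\bibitem{miller} J.~Miller, C.~Scherer, F.~Jakob, and A.~Iannelli, \emph{Analysis and synthesis of switched optimization algorithms}, arXiv:2510.21490, 2025 (version of March 2026).
\bibitem{miller2} J.~Miller, C.~Scherer, F.~Jakob, and A.~Iannelli, \emph{Structure, analysis, and synthesis of first-order algorithms}, arXiv:2603.24795, 2026.
\bibitem{nesterov} Y.~Nesterov, \emph{Lectures on Convex Optimization}, Springer, 2018.
\bibitem{philippe} M.~Philippe, R.~Essick, G.~Dullerud, and R.~Jungers, \emph{Extremal storage functions and minimal realizations of discrete-time linear switching systems}, arXiv:1609.05779, 2016.
\bibitem{scherer} C.~Scherer and C.~Ebenbauer, \emph{Convex synthesis of accelerated gradient algorithms}, SIAM J. Control Optim., 59 (2021), pp.~4615--4645.
\bibitem{shi} B.~Shi, S.~S. Du, M.~I. Jordan, and W.~J. Su, \emph{Understanding the acceleration phenomenon via high-resolution differential equations}, Math. Program., 195 (2022).
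\bibitem{stoorvogel} A.~A. Stoorvogel, A.~Saberi, and P.~Sannuti, \emph{Performance with regulation constraints}, Automatica, 36 (2000), pp.~1443--1456.
\bibitem{vanscoy} B.~Van~Scoy, R.~A. Freeman, and K.~M. Lynch, \emph{The fastest known globally convergent first-order method for minimizing strongly convex functions}, IEEE Control Syst. Lett., 2 (2018), pp.~49--54.
\bibitem{zattoni} E.~Zattoni, A.~M. Perdon, and G.~Conte, \emph{The output regulation problem with stability for linear switching systems: A geometric approach}, Automatica, 49 (2013), pp.~2953--2962.
\bibitem{zattoni2} E.~Zattoni, A.~M. Perdon, and G.~Conte, \emph{A geometric approach to output regulation for linear switching systems}, in Proc. IFAC Symp. System Structure and Control, 2013, pp.~172--177.
\bibitem{zha} J.~Zha and Z.~Zhang, \emph{Robust output regulation of uncertain linear time-varying systems}, arXiv:2601.17464, 2026.
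\bibitem{zhou} J.~Zhou and A.~Serrani, \emph{The disturbance decoupling problem for switched discrete-time linear systems over digraphs: A stratified geometric approach}, in Proc. IEEE Conf. Decis. Control, 2016.
\end{thebibliography}

\end{document}
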